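# How Many Draws per Point? A Trichotomy for the Uncertain Constrained *k*-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for the uncertain constrained $k$-means problem assume that the distribution of every point is known. We ask how many independent draws of each point can replace this knowledge, and how the answer depends on the constraints. The goal is to find centers whose average cost is within $\epsilon$ of the optimum, for a large set of bounded random variables. First, we show that $\Theta(\epsilon^{-1/2})$ draws per point are necessary and sufficient without constraints. Second, we show that size constraints raise this number to $\Theta(\epsilon^{-1})$, and that cannot-link constraints with $k\ge3$ raise it to $\Theta(\epsilon^{-2})$. Finally, we prove that every class of constraints with a mild closure property has one of these three rates, and we characterize each case.

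**Keywords:** uncertain constrained $k$-means; sample complexity; approximate centers; less noisy channels

## 1. Introduction

The $k$-means problem asks for a partition of a point set into $k$ clusters with the least total squared distance to the cluster centers. Applications often restrict the partition. In $r$-gather and $r$-capacity clustering, cluster sizes are bounded from below or above. In chromatic and $l$-diversity clustering, a cluster may contain only a limited number or share of points of one color. In semi-supervised clustering, given pairs must be together (must-link) or apart (cannot-link). Ding and Xu [1] treated such problems together by generating a small collection of candidate centers, and faster schemes appear in [2,3].

Lu, Tang, Xing and Tang [4] introduced the uncertain constrained $k$-means problem, in which the points are random variables. Their algorithm computes exact integrals against known densities, and it never reads the constraints. Once the means are known, uncertainty only adds a constant to the cost [5]. Often, however, each point has only been measured a few times. The best candidate must then be recognized from these measurements, and the constraints turn out to decide how hard this is.

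Clustering the sample means achieves average excess cost $\epsilon$ with $O(\epsilon^{-2})$ draws per point. The closest earlier results concern unconstrained problems. Loustau [6] uses deconvolution, with a known noise law and a smooth density. Huang et al. [7] bound the loss caused by additive noise. Their general bound corresponds to the rate $\epsilon^{-2}$, and their sharper bound needs well-separated clusters. For coins tossed $m$ times each, the population of biases can be learned within Wasserstein distance $\Theta(1/m)$ [8,9], which gives $O(\epsilon^{-1})$ draws for clustering coins on a line. Linear optimization with many noisy coefficients is studied in [10], where the benchmark is the best policy in a given class.

In this paper, we determine the optimal number of draws for every fixed $k\ge2$, uniformly in the dimension and without a noise model or a separation assumption.

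| Constraints | Draws per point |
|---|---|
| None | $\Theta(\epsilon^{-1/2})$ |
| $r$-gather, $r$-capacity, chromatic; cannot-link with $k=2$ | $\Theta(\epsilon^{-1})$ |
| Cannot-link with $k\ge3$; arbitrary constraints | $\Theta(\epsilon^{-2})$ |

Our main result, Theorem 4, shows that no other rate occurs for any class that imposes equal cluster sizes or allows cannot-link constraints to be added. Such a class beats $\epsilon^{-2}$ exactly when its optimal assignment value can be estimated from an arbitrarily small random fraction of *exactly known* points.

Section 2 gives notation and tools, and Section 3 outlines the method. Section 4 presents the algorithm. Section 5 proves the upper bounds, the lower bounds and the classification. Section 6 concludes.

## 2. Preliminaries

Fix $k\ge2$. Implied constants depend only on $k$, except that those in lower bounds may also depend on the class of constraints.

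A *list* of constraints on $n\ge0$ points is identified with its nonempty set $\mathbb L\subseteq[k]^n$ of feasible assignments. Constraints concern partitions, so $\mathbb L$ is invariant under permutations of the $k$ labels. A *class* $\mathcal K$ is any set of lists that includes the list on zero points.

**Definition 1** (Draws per point). *An instance consists of random variables $X_1,\dots,X_N$ in the unit ball of $\mathbb R^d$, with means $\mu_i$, and a list $\mathbb L$ on the first $n\le N$ of them. The other points are free. For centers $C=(c_1,\dots,c_k)$, let*
$$F(C)=\min_{\pi\in[k]^N,\ \pi|_{[n]}\in\mathbb L}\ \sum_{i=1}^N E\|X_i-c_{\pi(i)}\|^2,\qquad OPT=\min_C F(C).$$
*Let $m(\mathcal K,\epsilon)$ be the least $m$ with the following property. For all sufficiently large $N$, some algorithm, given $\mathbb L$ and $m$ independent draws of each $X_i$, returns $C$ with $F(C)\le OPT+\epsilon N$ with probability at least $2/3$ on every instance with $\mathbb L\in\mathcal K$.*

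Such centers are a $(1+O(\epsilon))$-approximation whenever $OPT=\Omega(N)$, for example when the average variance is bounded below.

For a matrix $a$ with rows $a_1,\dots,a_n\in\mathbb R^k$, put $g_{\mathbb L}(a)=\max_{\pi\in\mathbb L}\sum_i a_{i,\pi(i)}$. Put $w_C(x)=(2\langle x,c_j\rangle-\|c_j\|^2)_{j\in[k]}$. Then $F(C)=\sum_iE\|X_i\|^2-G_1(C)-G_2(C)$, where
$$G_1(C)=g_{\mathbb L}(w_C(\mu_1),\dots,w_C(\mu_n)),\qquad G_2(C)=\sum_{i>n}\max_j w_C(\mu_i)_j .$$
For centers in the unit ball,
$$|g_{\mathbb L}(a)-g_{\mathbb L}(a')|\le\sum_i\|a_i-a_i'\|_\infty,\qquad \|w_C(x)-w_C(y)\|_\infty\le2\|x-y\|. \tag{1}$$

A *channel* $V$ assigns to each $\theta$ in a set $\Theta$ a distribution $V_\theta$ on a fixed finite set. For a finitely supported distribution $P$ on $\Theta$, the output distribution is $PV$. A function $\varphi:\Theta^n\to\mathbb R$ is *$(\alpha,\beta)$-estimable through $V$* if some estimator, given independent outputs of $V_{\theta_1},\dots,V_{\theta_n}$, has error at most $\alpha$ with probability at least $1-\beta$ on every input. The erasure channel $\mathcal E_\rho$ shows its input with probability $\rho$ and a blank otherwise.

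**Definition 2.** *Let $\mathcal K$ be a class.*

- *$\mathcal K$ is **thin** if $\log|\mathbb L|=o(n)$ uniformly over its lists.*
- *$\mathcal K$ is **estimable** if, for every finite $\Sigma\subset\mathbb R^k$ and all $\rho,\gamma\in(0,1)$, the function $g_{\mathbb L}/n$ on $\Sigma^n$ is $(\gamma,\gamma)$-estimable through $\mathcal E_\rho$ for all $\mathbb L\in\mathcal K$ with $n$ large enough.*
- *A list is **balanced** if each of its assignments uses every label equally often. The balanced extension of a list attaches to each point $k-1$ new points that form a cannot-link clique with it. $\mathcal K$ is **closed** if it contains the balanced extension of each of its unbalanced lists.*

Estimability is a form of sample-based testing [11]. Thin classes are estimable: estimate the value of each $\pi$ by its revealed part divided by $\rho$, and apply Hoeffding's inequality and a union bound.

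Write $V\preceq W$ if $KL(PV\|QV)\le KL(PW\|QW)$ for all finitely supported $P,Q$. This is the *less noisy* order of Körner and Marton [12]. Its tensorization, which begins the next proof, and its use with erasure channels can be found in [13].

**Lemma 1.** *For all $\Lambda,\alpha,\gamma>0$ there is $\beta>0$, depending on nothing else, with the following property. If $V\preceq W$ and $\varphi:\Theta^n\to[-\Lambda,\Lambda]$ is $(\alpha,\beta)$-estimable through $V$, then $\varphi$ is $(4\alpha,\gamma)$-estimable through $W$.*

**Proof.** Let $(B,\theta_1,\dots,\theta_n)$ be finitely supported, and let $Z$ be the outputs at all coordinates except $i$. If coordinate $i$ uses $V$, its output $Y_i$ satisfies
$$I(B;Y_i\mid Z)=E\,KL(P_{\theta_i|B,Z}V\,\|\,P_{\theta_i|Z}V).$$
Replacing $V$ by $W$ does not decrease this quantity. Replacing the coordinates one at a time gives $H(B\mid W\text{-outputs})\le H(B\mid V\text{-outputs})$.

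Consider testing $\varphi\le t$ against $\varphi\ge t+3\alpha$. Through $V$, this is possible with error at most $\beta\le1/2$. Take any finitely supported prior on these inputs, and let $B$ indicate the true hypothesis. Fano's inequality gives $H(B\mid W\text{-outputs})\le H_2(\beta)$, where $H_2$ is the binary entropy in bits. Since $\min(p,1-p)\le H_2(p)$, the Bayes error through $W$ is at most $H_2(\beta)$. Randomized tests form a compact convex set, so the minimax theorem gives one test with this error bound on every input of either hypothesis.

Run these tests for all $t\in\alpha\mathbb Z\cap[-\Lambda-4\alpha,\Lambda]$, and return the largest $t$ whose test chooses the upper hypothesis. If no test errs, the result lies in $(\varphi-4\alpha,\varphi)$. For small $\beta$, a union bound finishes the proof. □

The next lemma uses the classical Jackson kernel [14].

**Lemma 2.** *For each integer $L\ge1$ there are a finite set $Y\subset[-1,1]$ and distributions $\kappa_x$ on $Y$, for $x\in[-1,1]$, such that each $\kappa_x(y)$ is a polynomial in $x$ of degree at most $3L$, and $y\sim\kappa_x$ satisfies $|Ey-x|=O(L^{-2})$ and $E|y-x|^4=O(L^{-4})$.*

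**Proof.** The function $J(u)=(\sin(Lu/2)/\sin(u/2))^6$ is an even trigonometric polynomial of degree $3L-3$. Write $x=\cos\psi$. Choose $\phi$ among the $4L$ multiples of $\pi/(2L)$ on the circle with probability $J(\phi-\psi)/Z$, and set $y=\cos\phi$.

Averaging over this grid integrates trigonometric polynomials of degree below $4L$ exactly. Hence the normalizer $Z$ does not depend on $\psi$, and $Z\ge J(0)=L^6$. Each $\kappa_x(y)$ is an even trigonometric polynomial in $\psi$, and so a polynomial in $x$ of degree at most $3L$.

Let $u=\phi-\psi$, reduced to $[-\pi,\pi]$. From $J(u)/Z\le\min\{1,(\pi/(L|u|))^6\}$ we get $Eu^4=O(L^{-4})$, and $|y-x|\le|u|$. Exact integration also gives $E\sin u=0$. Thus $Ey=xE\cos u=x+O(L^{-2})$. □

We use three published results.

**Theorem 1** ([15,16]). *For every even $m\ge2$ there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $m$ moments and $\int|v|\,d\nu_1-\int|v|\,d\nu_0=\Omega(1/m)$.*

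**Theorem 2** ([17]). *Let $q$ be the largest size of a set $I\subseteq[n]$ with two distinct labels specified for each $i\in I$, such that every choice among these labels extends to a member of $\mathbb L\subseteq[k]^n$. Then $|\mathbb L|\le\sum_{i\le q}\binom ni\binom k2^i$.*

**Theorem 3** ([18]). *For some $\rho_0>0$ and infinitely many $n$, there is an $(n/2)\times n$ matrix $\mathbf H$ over $\mathbb F_2$ with at most three ones per column in which every set of at most $\rho_0n$ columns is linearly independent.*

## 3. Overview of Our Method

As in [1–4], sampling yields a bounded collection of candidates. It remains to estimate $G_1$ and $G_2$ for each of them.

For this we use *virtual points*. Fix $C$ and $L$. Assuming $d\ge k$ without loss of generality, choose orthonormal vectors $b_1,\dots,b_k$ whose span contains the centers. Identify this span with $\mathbb R^k$, and let $\theta_i\in[-1,1]^k$ be the projection of $\mu_i$. The virtual point $y_i\in Y^k$ has independent coordinates $y_{ir}\sim\kappa_{\theta_{ir}}$. With $\xi_i=y_i-\theta_i$,
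$$w_C(y_i)=w_C(\mu_i+\xi_i),\qquad\|E\xi_i\|=O(L^{-2}),\qquad E\|\xi_i\|^4=O(L^{-4}). \tag{2}$$

We cannot sample $y_i$, but we can estimate its law without bias. A draw $X$ gives a random sign with conditional mean $\langle X,b_r\rangle$. Thus $3kL$ draws give $3L$ independent signs of mean $\theta_{ir}$ for each $r$. Call this channel $W_L$. Products of distinct signs estimate monomials in $\theta_i$ without bias. By Lemma 2:

(★) Each probability $\Pr(y_i=y)$ is the expectation of a known function of the output of $W_L$, bounded in absolute value by some $K=K(k,L)\ge1$.

Virtual points have error of order $1/L$. For free points, this error matters only near the boundaries between clusters. Exactly optimal quantizers put no mass on these boundaries [19], and quantitative versions of this property are used as margin assumptions [20]. We prove a version that always holds for nearly optimal centers, and it reduces the loss to $1/L^2$.

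For constrained points we use Lemma 1 in both directions. On one hand, $O(1/\epsilon)$ draws of every point are at least as informative as a small fraction of the virtual points. On the other hand, at scale $\epsilon$, $o(\epsilon^{-2})$ draws of every point are no more informative than any fixed fraction of the exact means. This leaves no room for an intermediate rate.

## 4. Our Algorithm sMeans

Let $M=\lceil100/\epsilon\rceil$ and $M'=\lceil100k^2M/\epsilon\rceil$. Steps 1–3 use separate draws. Within a step, all candidates share the same draws.

**Algorithm 1: sMeans$(\mathcal K,\mathbb L,\epsilon)$**

1. Choose $M'$ indices uniformly and independently, and stop with an arbitrary output if one repeats. Take one draw from each chosen point. Let $U$ consist of all $k$-tuples of centroids of $M$ of these draws.
2. Set $L=\lceil\epsilon^{-1/2}\rceil$. For each $C\in U$, use (★) to compute an unbiased estimate $\widehat G_2(C)$ of $\widetilde G_2(C)=\sum_{i>n}E\max_jw_C(y_i)_j$.
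3. For each $C\in U$, compute the estimate $\widehat G_1(C)$ of Lemma 6.
4. Return a $C\in U$ that maximizes $\widehat G_1(C)+\widehat G_2(C)$.

## 5. Analysis of Our Algorithm sMeans

**Lemma 3.** *For large $N$, **sMeans** returns $C$ with $F(C)\le OPT+O(\epsilon N)$ with probability at least $2/3$. It uses $O(\epsilon^{-1/2})$ draws per point if $\mathcal K$ is thin, $O(\epsilon^{-1})$ if $\mathcal K$ is estimable, and $O(\epsilon^{-2})$ in every case.*

Lemma 3 follows from Lemmas 4–6. The first is the sampling argument of [4,21].

**Lemma 4.** *For large $N$, with probability at least $0.97$, some $C_0\in U$ has $F(C_0)\le OPT+5\epsilon N$.*

**Proof.** Call an optimal cluster large if it has at least $\epsilon N/k$ points. Imagine that sampling continues until every large cluster has been hit $M$ times. The expected number of samples is at most $k^2M/\epsilon$, so $M'$ samples suffice with probability at least $0.99$.

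The centroid of the first $M$ draws from a large cluster has expected squared distance at most $1/M$ from its optimal center. Using these centroids therefore adds at most $\epsilon N$ to the cost, with probability at least $0.99$. Arbitrary centers in the unit ball for the other clusters add at most $4\epsilon N$. A repeated index has probability $o(1)$. □

### 5.1. Analysis for Free Points

**Lemma 5.** *Let the centers $C$ lie in the unit ball, and let $\Delta=F(C)-OPT$. Then*
$$-O(N/L^2)\le\widetilde G_2(C)-G_2(C)\le\Delta/2+O(N/L^2).$$

**Proof.** The lower bound follows from Jensen's inequality, (1) and (2).

For a feasible assignment $\pi'$, let $r_j(\pi')=\sum_{\pi'(i)=j}(\mu_i-c_j)$. Moving each center to the centroid of its cluster saves at least $\sum_j\|r_j(\pi')\|^2/N$. Hence, if $\pi'$ has cost $F(C)+s$ at $C$, then
$$\sum_j\|r_j(\pi')\|^2\le N(\Delta+s). \tag{3}$$

Let $\pi$ be optimal for $C$, so that free points go to nearest centers. Fix labels $a,b$ with $\ell_{ab}=\|c_a-c_b\|>0$. For a free point $i$ with $\pi(i)=a$, put
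$$t_{ib}=\frac{w_C(\mu_i)_a-w_C(\mu_i)_b}{2\ell_{ab}}\ge0.$$
Let $S_t$ be the set of these points with $t_{ib}\le t$, and let $x=\ell_{ab}|S_t|$. Moving $S_t$ to cluster $b$ gives a feasible $\pi'$ with $s\le2tx$, and
$$r_a(\pi')+r_b(\pi')-r_a(\pi)-r_b(\pi)=|S_t|(c_a-c_b).$$
Applying (3) to $\pi$ and $\pi'$ gives $x^2\le4N(2\Delta+2tx)$. Therefore
$$\ell_{ab}|S_t|\le\sqrt{8N\Delta}+8Nt. \tag{4}$$

For a free point with $\pi(i)=a$,
$$\max_jw_C(y_i)_j\le w_C(\mu_i)_a+2\langle\xi_i,c_a\rangle+\sum_{b:\,\ell_{ab}>0}2\ell_{ab}(\|\xi_i\|-t_{ib})_+ .$$
By (2), the middle terms have total expectation $O(N/L^2)$. By (2) and (4), the last terms for one pair $(a,b)$ have total expectation at most
$$2\int_0^\infty\ell_{ab}|S_t|\min\{1,O((Lt)^{-4})\}\,dt=O\!\left(\frac{\sqrt{N\Delta}}L+\frac N{L^2}\right).$$
Sum over the pairs and apply the inequality of arithmetic and geometric means. □

### 5.2. Analysis for Constrained Points

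**Lemma 6.** *With the numbers of draws stated in Lemma 3 and $N$ large, one can achieve $|\widehat G_1(C)-G_1(C)|=O(\epsilon N)$ for all $C\in U$ with probability at least $0.9$.*

**Proof.** The size of $U$ does not depend on $N$.

*Case 1: $\mathcal K$ is thin.* Replace each $\mu_i$ in $G_1(C)$ by one draw. By Hoeffding's inequality and a union bound, the error exceeds $\epsilon N$ with probability at most $2|\mathbb L|e^{-\epsilon^2N/8}=o(1)$.

*Case 2: $\mathcal K$ is estimable.* Here take $L=\lceil1/\epsilon\rceil$. Fix $C$, and regard $\varphi=G_1(C)/n$ as a function of $\theta_1,\dots,\theta_n\in[-1,1]^k$. Let the channel $V'$ output the virtual point with probability $1-1/L$, and a uniform element of $Y^k$ otherwise. Let $V$ be $V'$ followed by $\mathcal E_\rho$.

Every output of $V'$ has probability at least $1/(L|Y|^k)$. By (★) and Pinsker's inequality,
$$KL(PV\|QV)\le\rho\,\chi^2(PV'\|QV')\le\rho L|Y|^{2k}K^2\|PW_L-QW_L\|_1^2\le2\rho L|Y|^{2k}K^2\,KL(PW_L\|QW_L).$$
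Thus $V\preceq W_L$ for $\rho=1/(2L|Y|^{2k}K^2)$.

Let $y_i'$ be the outputs of $V'$, and let $a_i$ be $w_C(y_i')$ with entries rounded to multiples of $1/L$. These rows lie in a finite set $\Sigma$ that does not depend on $C$. Since $E\|y_i'-\theta_i\|=O(1/L)$, Chebyshev's inequality and (1) give $g_{\mathbb L}(a)/n=\varphi+O(\epsilon)$ with probability tending to $1$ as $n\to\infty$.

The channel $V$ reveals each $a_i$ independently with probability $\rho$. Since $\mathcal K$ is estimable, $\varphi$ is $(O(\epsilon),\beta)$-estimable through $V$ for any fixed $\beta>0$ and large $n$. By Lemma 1, $\varphi$ is $(O(\epsilon),1/(10|U|))$-estimable through $W_L$ once $n\ge n_0(\mathcal K,\epsilon)$. For $n<n_0$, set $\widehat G_1=0$. The error is then at most $3n_0\le\epsilon N$.

*Case 3: $\mathcal K$ is arbitrary.* Replace each $\mu_i$ by the mean $\widehat\mu_i$ of $\lceil\epsilon^{-2}\rceil$ draws. Then $E\sum_i\|\widehat\mu_i-\mu_i\|\le\epsilon n$. Markov's inequality and (1) handle all candidates at once. □

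**Proof of Lemma 3.** Each $\widehat G_2(C)$ is a sum of independent terms bounded in terms of $k$ and $\epsilon$. It is therefore within $\epsilon N$ of $\widetilde G_2(C)$ with probability $1-o(1)$. Assume this for all candidates, together with the events of Lemmas 4 and 6. If the output has excess cost $\Delta$, comparing it with $C_0$ by Lemma 5 gives $\Delta-5\epsilon N\le\Delta/2+O(\epsilon N)$. Steps 1 and 2 use $O(\epsilon^{-1/2})$ draws per point. □

### 5.3. Lower Bound Analysis

All lower bounds use one construction in $\mathbb R^k\times\mathbb R^k$. Let $e_j$ be the $j$-th unit vector of the first factor minus the average of its $k$ unit vectors. Define $f_j$ likewise in the second factor.

Take $n$ *test points* supported in $[-1,1]^k\times\{0\}$. They are either subject to a balanced list $\mathbb L$, or all free, in which case we write $\mathbb L=[k]^n$. For $\pi\in\mathbb L$, let $s_j$ be the number of test points with label $j$, and let $T_j$ be the sum of their means. Put
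$$g=\max_{\pi\in\mathbb L}\sum_j\langle T_j,e_j\rangle .$$
Given a threshold $t$ with $|t|\le2n$ and a large multiple $h$ of $k$, add $h/k$ free deterministic *anchors* at each location
$$e_a+\lambda f_b\quad(a,b\in[k]),\qquad\text{where }\lambda^2=1+\frac{2t}{(k-1)h}.$$
Thus $N=kh+n$. The anchors can be clustered by *rows* (by $a$) or by *columns* (by $b$). Let $D$ be the least cost of a feasible column solution minus that of a feasible row solution.

Rescaling into the ball of radius $1/2$ changes $\epsilon$ by a constant factor. One may then add to every draw independent uniform noise from that ball. This gives every point a density and adds the same amount $\Theta(N)$ to every cost. Hence the lower bounds also apply to $(1+\epsilon)$-approximation with densities, as in [4].

**Lemma 7.** *There are constants $A,c>0$ such that the following holds for $h\ge An$. From the anchors and any $C$ with $F(C)-OPT<\min\{|D|,ch\}$, one can read off the sign of $D$. Moreover:*

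*(a) For free test points, $D=2(g-t)+O(n^2/h)$.*

*(b) For a balanced list, $D=\frac{2h}{h+n/k}(g-t-\eta)$, where $0\le\eta\le(\sum_{i\le n}\|\mu_i\|)^2/(2h)$. If one $\pi\in\mathbb L$ maximizes both $\sum_j\langle T_j,e_j\rangle$ and $\sum_j\|T_j\|^2$, then $\eta=0$.*

**Proof.** Sending each anchor location to a nearest center defines a partition $\sigma$ of $[k]^2$. It extends to an optimal assignment for $C$, because anchors are free.

First consider the anchors alone, with $\lambda=1$. The Gram matrix of their locations is $k\Pi$, where $\Pi$ is the orthogonal projection onto the mean-zero functions of the form $u(a)+v(b)$. Let $P_\sigma$ project onto the functions that are constant on the parts of $\sigma$. The least cost of $\sigma$ is a constant minus $h\operatorname{tr}(P_\sigma\Pi)$.

The range of $P_\sigma$ contains the constants, so this trace is at most $k-1$. Equality requires $k$ parts whose indicators have the form $u(a)+v(b)$. Such a function takes at least three values unless $u$ or $v$ is constant. Since every row meets every column, equality holds only for the row and column partitions. Every other $\sigma$ loses at least $2ch$, for some $c>0$. Restoring $\lambda=1+O(n/h)$ and the test points changes these costs by $O(n)$.

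For large $A$, therefore, $C$ induces the row or the column partition. Its excess cost is below $|D|$, so it induces the cheaper one, which gives the sign of $D$.

Placing the centers at the centroids gives
$$D=\max_\pi\sum_j\frac{h^2(1-\frac1k)+2h\langle T_j,e_j\rangle+\|T_j\|^2}{h+s_j}-\max_\pi\sum_j\frac{\lambda^2h^2(1-\frac1k)+\|T_j\|^2}{h+s_j}.$$
For (a), use $\sum_jh^2/(h+s_j)=kh-n+O(n^2/h)$ and $\|T_j\|=O(n)$. For (b), all denominators equal $h+n/k$, we have $(\lambda^2-1)h^2(k-1)=2ht$, and $0\le\sum_j\|T_j\|^2\le(\sum_{i\le n}\|\mu_i\|)^2$. □

**Lemma 8.** *Every class has $m(\mathcal K,\epsilon)=\Omega(\epsilon^{-1/2})$. A class of balanced lists that is not thin has $m(\mathcal K,\epsilon)=\Omega(\epsilon^{-1})$.*

**Proof.** Suppose that $m$ draws suffice. We may assume that $m\ge2$ is even. Take $\nu_0,\nu_1$ from Theorem 1, and write their gap as $4\delta$, so that $\delta=\Omega(1/m)$. Let $z=(e_1-e_2)/4$.

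For $i$ in a set $I$ of test points, choose $v_i$ independently from one of the two priors, and let $X_i\in\{z,-z\}$ have mean $v_iz$. The other test points equal $0$. The probability of any $m$ draws of $X_i$ is a polynomial of degree at most $m$ in $v_i$. Hence the data have the same law under both priors.

Assume that every map $I\to\{1,2\}$ extends to a feasible assignment. Give label $1$ to the positive $v_i$ and label $2$ to the rest of $I$. This maximizes both quantities in Lemma 7(b), and $g=\frac14\sum_{i\in I}|v_i|$. Let $t$ be midway between the expectations of $g$ under the two priors. With probability $1-o(1)$, we have $|g-t|\ge\delta|I|/4$, and the sign of $g-t$ identifies the prior.

For the first claim, take free test points, $I=[n]$, and $h=\Theta(n/\delta)$ with a large enough constant. By Lemma 7(a), $D$ has the sign of $g-t$, and $\min\{|D|,ch\}=\Omega(\delta^2N)$. Unless $\epsilon=\Omega(\delta^2)$, the algorithm identifies the prior with probability $2/3-o(1)$, which is impossible.

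For the second claim, there are arbitrarily large lists with $\log|\mathbb L|=\Omega(n)$. Theorem 2 and the pigeonhole principle on pairs of labels give, after relabeling, a set $I$ as above with $|I|=\Omega(n)$. Take $h=\Theta(n)$. Lemma 7(b), with $\eta=0$, gives $\min\{|D|,ch\}=\Omega(\delta N)$. Hence $\epsilon=\Omega(\delta)$. □

**Lemma 9.** *A class of balanced lists that is not estimable has $m(\mathcal K,\epsilon)=\Omega(\epsilon^{-2})$.*

**Proof.** Suppose that $\epsilon^2m\to0$ along a sequence $\epsilon\to0$, where $m=m(\mathcal K,\epsilon)$. We show that $\mathcal K$ is estimable.

Fix $\Sigma,\rho,\gamma$. Subtracting from each row its average changes $g_{\mathbb L}$ by the sum of these averages, which can be estimated through $\mathcal E_\rho$ by Chebyshev's inequality. After scaling, we may thus assume that the rows of $\Sigma$ lie in $[-1,1]^k$ and have sum zero. Put $\alpha=\gamma/8$, and take $\beta$ from Lemma 1 for the parameters $(1,2\alpha,\gamma)$.

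For $a\in\Sigma^n$ and $\delta\le1/2$, let test point $i$ have independent $\pm1$ coordinates in the first factor, with mean vector $\delta a_i$. Then $g=\delta g_{\mathbb L}(a)$. Choose $h=\Theta(n/\alpha)$ with $h\ge\max\{An,kn/\alpha\}$, so that $\eta\le\delta\alpha n/2$.

For $\tau\in\alpha\mathbb Z\cap[-2,2]$, use the threshold $t=\delta\tau n$. If $|g_{\mathbb L}(a)/n-\tau|\ge\alpha$, then $D$ has the sign of $g_{\mathbb L}(a)/n-\tau$, and $\min\{|D|,ch\}>c'\delta\alpha^2N$ for a constant $c'>0$.

Set $\delta=\epsilon/(c'\alpha^2)$. For large $n$, the algorithm finds this sign with probability at least $2/3$. For each $\tau$, take the majority of $R=R(\alpha,\beta)$ independent runs, and return the largest $\tau$ with a positive answer. Thus $g_{\mathbb L}/n$ is $(2\alpha,\beta)$-estimable through the channel $V$ that maps a row to $Rm$ draws.

Two signs with means in $[-\delta,\delta]$ have $\chi^2$-divergence at most $6\delta^2$. Hence $\chi^2(V_u\|V_v)\le e^{6kRm\delta^2}-1$ for all $u,v\in\Sigma$. Convexity of $x\mapsto1/x$ gives
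$$\chi^2(PV\|QV)\le\sum_vQ(v)\sum_y\frac{\big(\sum_u(P-Q)(u)\,(V_u(y)-V_v(y))\big)^2}{V_v(y)}.$$
By the Cauchy–Schwarz and Pinsker inequalities,
$$KL(PV\|QV)\le\|P-Q\|_1^2\max_{u,v}\chi^2(V_u\|V_v)\le2\big(e^{6kRm\delta^2}-1\big)KL(P\|Q).$$
Since $m\delta^2\to0$, we can fix $\epsilon$ in the sequence so that $\delta\le1/2$ and the last coefficient is at most $\rho$. As $KL(P\mathcal E_\rho\|Q\mathcal E_\rho)=\rho\,KL(P\|Q)$, we obtain $V\preceq\mathcal E_\rho$. By Lemma 1, $g_{\mathbb L}/n$ is $(\gamma,\gamma)$-estimable through $\mathcal E_\rho$. □

### 5.4. Sample Complexity Analysis

**Theorem 4.** *For every closed class $\mathcal K$, as $\epsilon\to0$,*
$$m(\mathcal K,\epsilon)=\begin{cases}\Theta(\epsilon^{-1/2})&\text{if $\mathcal K$ is thin},\\ \Theta(\epsilon^{-1})&\text{if $\mathcal K$ is estimable but not thin},\\ \Theta(\epsilon^{-2})&\text{if $\mathcal K$ is not estimable}.\end{cases}$$
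*The upper bounds hold for all classes.*

**Proof.** The upper bounds are Lemma 3 with $\epsilon$ rescaled. A balanced extension multiplies $n$ by $k$ and does not decrease $|\mathbb L|$. It preserves $g_{\mathbb L}$ when the new rows are zero. So if $\mathcal K$ is not thin, or not estimable, the same is true of its subclass of balanced lists. Apply Lemmas 8 and 9. □

We now classify the usual constraints. In a *counting list*, the constrained points are divided into blocks, and each block into at most two groups. The *table* of a block records how many points of each group receive each label. For every block $B$ and every vector $s=(s_1,\dots,s_k)$ of label counts, a set $\mathcal T_{B,s}$ of tables is given. An assignment with label counts $s$ is feasible if the table of every block $B$ lies in $\mathcal T_{B,s}$.

This covers $r$-gather and $r$-capacity constraints. It covers chromatic and $l$-diversity constraints, with colors as blocks, and must-links, with connected components as blocks. For $k=2$ it also covers must-links together with cannot-links, with the two sides of each component as groups.

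**Lemma 10.** *The class of counting lists is estimable.*

**Proof.** Let $g_s$ be the maximum over feasible assignments with label counts $s$. Call a block large if it has more than $R$ points. The *shape* of a small block consists of its group sizes and $\mathcal T_{B,s}$, and its *content* is its sequence of rows, listed group by group. The numbers of shapes and contents are bounded in terms of $k,R,\Sigma$. The value $g_s$ does not change if we permute rows within a group, or exchange the contents of two small blocks of one shape.

For each group of a large block, estimate its histogram of rows by the revealed counts divided by $\rho$. A group of size $p$ has expected $\ell_1$ error at most $\sqrt{|\Sigma|p/\rho}$. There are at most $2n/R$ such groups, so the total expected error is at most $n\sqrt{2|\Sigma|/(\rho R)}$. These estimates do not depend on $s$.

For each shape with $p\le R$ points, estimate its histogram of contents by counting fully revealed blocks and dividing by $\rho^p$. By Hoeffding's inequality, with probability $1-o(1)$ all these counts have error at most $n^{2/3}$, simultaneously for the at most $(n+1)^k$ vectors $s$.

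Replace each estimated histogram by an $\ell_1$-nearest integer histogram with the correct total. This at most doubles its error. Fill a matrix $\widehat a^{(s)}$ accordingly. Up to the symmetries above, it differs from the true matrix in an arbitrarily small fraction of the rows, for all $s$ and with probability at least $1-\gamma$, if first $R$ and then $n$ are large. By (1), $\max_sg_s(\widehat a^{(s)})/n$ is the required estimate. □

**Theorem 5.** *All rates in the table of Section 1 hold, and $O(\epsilon^{-1})$ draws suffice for $l$-diversity and must-link constraints.*

*Moreover, let $k=2$, and let $\Gamma$ be any finite set of nonempty label-symmetric relations that includes cannot-link. Lists built from $\Gamma$ need $\Theta(\epsilon^{-1})$ draws if every relation in $\Gamma$ is a conjunction of must-links and cannot-links, and $\Theta(\epsilon^{-2})$ draws otherwise.*

**Proof.** The unconstrained problem is the thin class with $n=0$. Lemma 10 gives all the $O(\epsilon^{-1})$ bounds. The matching lower bounds come from Lemma 8, applied to size bounds with $r=n/k$, to chromatic lists with $k$ points of each color, and, for $k=2$, to perfect matchings of cannot-links.

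For the $\Omega(\epsilon^{-2})$ bounds we use sparse codes, following an idea from property testing [22]. Take $\mathbf H$ from Theorem 3 and the code $\{u\mathbf H:u\in\mathbb F_2^{n/2}\}$. A random codeword is uniform on every set of at most $\rho_0n$ coordinates. Through $\mathcal E_{\rho_0/2}$, it is therefore within total variation $o(1)$ of a uniform word.

Suppose that a list on $O(n)$ points has $n$ *output points* whose feasible labelings are, up to a permutation of labels, exactly the codewords written with labels $1,2$. For $x\in\{1,2\}^n$, give output point $i$ the $x_i$-th unit vector as its row, and give the other points zero rows. If $x$ is a codeword, then $g_{\mathbb L}=n$. If $x$ is uniform, Hoeffding's inequality gives
$$\Pr(g_{\mathbb L}\ge0.95n)\le k!\,2^{n/2}e^{-0.405n}=o(1).$$
So a class containing such lists is not estimable. The classes in question are closed, and it remains to construct the lists.

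Each code bit is the sum of at most three bits of $u$, so the code is described by a 3-CNF formula of size $O(n)$ with auxiliary variables. For $k\ge3$, the standard linear-size reduction to 3-coloring [23] turns this formula into a cannot-link list of the required kind, after we add $k-3$ vertices adjacent to all others.

For $k=2$, consider the Boolean operations that preserve $\Gamma$ and both constants. They are idempotent and self-dual. By Post's classification [24], either they include the majority operation, or each of them is a sum modulo 2 of an odd number of variables.

In the first case, each relation of $\Gamma$ is the conjunction of its binary projections. By label symmetry, each projection is a must-link, a cannot-link or no constraint.

In the second case, all these operations preserve the relation $x_1+x_2+x_3+x_4=0$ over $\mathbb F_2$. It is therefore definable from $\Gamma$, equality and the constants by conjunction and auxiliary variables [24]. Express equality by two cannot-links, and the constants by one cannot-linked pair of points. This gives the required list. In particular, arbitrary lists need $\Theta(\epsilon^{-2})$ draws for $k=2$ as well. □

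**Remark 1.** The $\Omega(\epsilon^{-1})$ bound persists when the size bounds apply to all $N$ points. Take the instance of Lemma 8 in which $\mathbb L$ consists of all balanced assignments and $h/n$ is a large constant. Let $F'$ and $OPT'$ refer to the single constraint that every cluster has $N/k$ points. Row and column solutions satisfy it, so $OPT'\le OPT$.

Suppose that $F'(C)\le OPT'+n$. The anchors then have excess cost $O(n)$. By the proof of Lemma 7, after relabeling, the centers are within $O(\sqrt{n/h})$ of $(e_j)_j$ or of $(f_j)_j$. Up to errors of this order, an anchor pays $2$ more at every center other than its nearest, while the costs of a test point differ by at most $1$. If an anchor is misplaced, the cluster of its nearest center contains a test point or another misplaced anchor, and exchanging the two lowers the cost. Hence no anchor is misplaced, the test points are balanced, and $F(C)-OPT\le F'(C)-OPT'$.

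## 6. Conclusions

We determined how many draws per point are needed to find approximate centers for the uncertain constrained $k$-means problem. For closed classes of constraints, the exponent of $1/\epsilon$ is $1/2$, $1$ or $2$. Clustering the sample means has the optimal rate for three clusters with cannot-link constraints. The standard bound of $\epsilon^{-2}$ draws can be reduced to its square root under size constraints, and to its fourth root without constraints.

These results concern the number of draws, for bounded variables and with $N$ large in terms of $\epsilon$ and the class. The estimator for estimable classes comes from the minimax theorem, and we claim no bound on its running time. It remains open to find the optimal dependence on $N$ and $k$, and to decide which rates can occur for classes that are not closed.
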